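# Testing separability in conditional frontier models: minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional FDH and DEA estimators are designed for environmental variables that may shift the production frontier. The hypothesis that they do not shift it is called separability. We determine, up to constants, the smallest $L_1$ departure from separability that can be detected uniformly, for any numbers of inputs, outputs and environmental variables. Both free disposable and smooth convex technologies are covered. We assume that the frontier is Hölder continuous in the environment and that the density is bounded above and below on its support, within a window crossed by the frontier. Under the null hypothesis only, the log conditional density of the environment is assumed Lipschitz in the inputs and outputs. The minimax rate has two regimes and is polynomially faster than the rate of the conditional estimators. An explicit test attains it, and a version requiring no bandwidth choice attains it up to logarithms. Without the Lipschitz condition no polynomial gain is possible.

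**Keywords** Conditional frontier, environmental variable, separability, FDH, DEA, minimax testing

## Introduction

An environmental variable can act on production in two ways. It may change what is attainable, or it may only change how far producers fall short of a common frontier. The conditional frontier model of Cazals, Florens and Simar (2002) and Daraio and Simar (2005) allows for both. The second situation is called separability. Simar and Wilson (2007) showed that the widely used second-stage regressions of efficiency scores rely on it.

Jeong, Park and Simar (2006) derived the limit distributions of the conditional FDH and DEA estimators. Daraio, Simar and Wilson (2018) built a test of separability on these estimators, and it inherits their rates. To our knowledge it has not been determined how small a shift of the frontier can be detected.

This paper answers that question under Assumptions 1–4 below. Let $k$ be the number of inputs plus outputs. Let $\rho$ be the effective number of environmental variables, which is their actual number when the frontier is Lipschitz in each of them. The smallest uniformly detectable $L_1$ distance from separability has exact order $\delta_n=n^{-e}$, with $e$ as follows.

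| Technology | Exponent $e_0$ of the conditional estimator | Minimax testing exponent $e$ |
|---|---|---|
| Free disposable | $\dfrac1{k+\rho}$ | $\min\left\{\dfrac2{k+\rho+1},\ \dfrac{2+1/k}{k+\rho+2}\right\}$ |
| Smooth and convex | $\dfrac2{k+2\rho+1}$ | $\min\left\{\dfrac4{k+2\rho+3},\ \dfrac3{k+\rho+2}\right\}$ |

We always have $e>e_0$, and $e/e_0\to2$ as $\rho\to\infty$. With one input, one output and $\rho=1$, the exponent rises from $1/3$ to $1/2$ in the first row and from $2/5$ to $4/7$ in the second. When the second term of a minimum is the smaller one, the detectable shifts are below even the error of the unconditional estimator.

Section 1 recalls the model and earlier work. Section 2 states the testing problem, and Section 3 defines the tests. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses the scope of the results.

## 1 Conditional frontier model

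### 1.1 The model

Let $x\in R_+^p$ be the inputs, $y\in R_+^q$ the outputs and $z\in[0,1]^r$ the environment. Write $\Psi_z$ for the closed set of pairs $(x,y)$ attainable in environment $z$. It is free disposable if it is stable under increasing $x$ and decreasing $y$. We extend such sets beyond the positive orthant by free disposal.

Put $k=p+q$ and $d=k-1$. Fix an origin $(x_0,y_0)$, let $s=(x_0-x,\,y-y_0)\in R^k$, and use the coordinates
$$t=k^{-1}\sum_{j=1}^k s_j,\qquad u_j=s_j-s_k\quad(1\le j\le d).$$
A free disposable set then takes the form
$$\Psi_z=\{(u,t)\mid t\le g(u,z)\},$$
and $g(u,z)-t$ is a conditional directional inefficiency.

We write $|\cdot|$ for the maximum norm of a vector and for the volume of a set. Changing $u$ by $a$ at fixed $t$ changes $s$ by at most $2a$. Hence free disposability makes $g(\cdot,z)$ 2-Lipschitz. Conversely, every $(1/k)$-Lipschitz function defines a free disposable set. This kind of reduction is familiar from Korostelev, Simar and Tsybakov (1995).

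Separability means that $g(u,z)$ does not depend on $z$.

### 1.2 Nonparametric estimation

We distinguish case F (free disposable) from case D (also convex). The unconditional estimator $\hat\Psi$ is the free disposal hull (FDH) of the observed input-output pairs in case F, and the convex hull of that set (DEA) in case D. Put
$$\gamma=1\ \text{in case F},\qquad \gamma=2\ \text{in case D},\qquad \kappa=(1+d/\gamma)^{-1}.$$
The frontier of $\hat\Psi$ has error of order $n^{-\kappa}$.

The conditional estimators use only observations whose environment is within a bandwidth $h$ of $z$. Jeong, Park and Simar (2006) obtained the rate $(nh^r)^{-\kappa}$ when the localization error is negligible. For a frontier that is Lipschitz in $z$, that error has order $h$. Balancing the two errors gives $n^{-\kappa/(1+\kappa r)}$, which is $n^{-e_0}$ with $\rho=r$.

### 1.3 Statistical inference

Daraio, Simar and Wilson (2018) compare bias-corrected means of conditional and unconditional scores from two parts of the sample, extending Kneip, Simar and Wilson (2015). Simar and Wilson (2020) combine many such splits. Minimax tests of a *specified* support boundary were studied by Gayraud (2001) and by Reiß and Wahl (2019), for uniform density or known intensity. In our problem the boundary and the density are both unknown under the null hypothesis, and the density may depend on $z$.

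Several of our tools come from elsewhere. The statistic is a paired two-sample U-statistic of the type in Gretton et al. (2012). It is computed on bins, as in the conditional independence tests of Neykov, Balakrishnan and Wasserman (2021) and Kim et al. (2022). Its calibration uses the bounded-odds argument of Rosenbaum (1987). The lower bounds use random signs (Ingster and Suslina, 2003) and moment matching (see Wu and Yang, 2019).

## 2 Minimax formulation of the testing problem

We observe i.i.d. copies $(W_i,Z_i)$, $1\le i\le n$, with law $P$. Here $W_i=(u_i,t_i)$ lies in the window $[0,1]^d\times[0,\infty)$, and units outside the window are discarded. In case D we also use an independent pilot sample of size $n$. Obtaining it by halving the data affects only constants.

Fix $L\ge4$, a nonempty set $J\subset\{1,\dots,r\}$ and exponents $\beta_j\in(0,1]$, $j\in J$. The origin is such that $[0,1]^d\times[0,L]$ corresponds to positive inputs and outputs. Put
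$$\rho=\sum_{j\in J}1/\beta_j,\qquad e_0=(1+d/\gamma+\rho)^{-1}.$$

**Assumption 1F** Each $\Psi_z$ is free disposable.

**Assumption 1D** Each $\Psi_z$ is free disposable and convex, and $\nabla_ug(\cdot,z)$ is $L$-Lipschitz on $[0,1]^d$.

**Assumption 2** For $u\in[0,1]^d$ we have $1\le g(u,z)\le L$ and
$$|g(u,z)-g(u,z')|\le L\max_{j\in J}|z_j-z_j'|^{\beta_j}.$$

**Assumption 3** $P$ has a density that lies between $1/L$ and $L$ on $\{u\in[0,1]^d,\ z\in[0,1]^r,\ 0\le t\le g(u,z)\}$ and vanishes elsewhere.

Let $\mathcal P$ be the class of laws satisfying Assumption 1F or 1D, according to the case, and Assumptions 2 and 3. The null class $\mathcal P_0$ consists of the separable members of $\mathcal P$ that also satisfy the next condition.

**Assumption 4** For all $(u,t)$ and $(u',t')$ in the support of $W$, the conditional density of $Z$ satisfies
$$f(z\mid u,t)\le \exp\{L|(u,t)-(u',t')|\}\,f(z\mid u',t').$$

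Under the null hypothesis the environment may thus affect both the input mix and the distribution of inefficiency. Given separability and Assumption 3, any Lipschitz joint density satisfies Assumption 4 with some constant.

We measure the distance from separability by
$$\Delta(P)=\inf_{g_0}\iint|g(u,z)-g_0(u)|\,du\,dz=\iint|g(u,z)-m(u)|\,du\,dz,$$
where the integrals are over unit cubes and $m(u)$ is the lower median of $g(u,\cdot)$ under Lebesgue measure.

For a scale $\lambda\in(0,1]$, define
$$H=\max(\lambda,n^{-\kappa}),\qquad \nu(\lambda)^2=\frac{H^{k-d/\gamma}}{n^2\lambda^{k+\rho}}. \tag{1}$$
The function $\nu$ will be the noise level at scale $\lambda$. It is decreasing, and $\nu(2\lambda)\le2^{-1/2}\nu(\lambda)$. Let $\delta_n$ solve $\nu(\delta_n)=\delta_n$. Solving on the two ranges of $\lambda$ gives $\delta_n=n^{-e}$ with $e$ as in the Introduction. The first term of each minimum applies when $\rho\ge d/\gamma$. In particular,
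$$e_0<e\le\frac{2e_0}{1+e_0}<\min\Big\{2e_0,\frac{1+e_0}2\Big\},\qquad e\rho<2. \tag{2}$$

Unless stated otherwise, constants $c,C,K$, with or without subscripts, are positive and depend only on the dimensions, $L$, $J$ and the $\beta_j$.

## 3 Nonparametric tests

We combine a test for large local shifts with tests for small, widespread shifts.

### 3.1 The hole test

A *slab* is a subset of the window of the form $\{u\in Q,\ \ell(u)\le t\le\ell(u)+a\}$, where $Q$ is a cube and $\ell$ is affine. A *hole* is a product $A\times B$ of a slab $A\subset\hat\Psi$ and a box $B\subset[0,1]^r$ that has volume at least $(\log n)^2/n$ and contains no observation. The hole test rejects if a hole exists.

### 3.2 The matched-pair test

Suppose the environment shifts the frontier. Two neighboring units near the frontier then share an environment unusually often, because only some environments make their position attainable. We count these coincidences, using slightly less efficient units as controls.

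The test depends on a scale $\lambda\in(0,1]$, a number $\Lambda\ge4$, a level $\alpha$, and a regular grid $\mathcal B$ of congruent boxes partitioning $[0,1]^r$. With $H$ as in (1), put
$$w=1/\lceil H^{-1/\gamma}\rceil,\qquad n_H=nH^{1/\kappa},\qquad M=\lceil\Lambda n_H\rceil,\qquad N=\lceil\Lambda H/\lambda\rceil .$$
Then $n_H\ge1$ and $2^{-d}n_H\le nHw^d\le n_H$. Divide $[0,1]^d$ into cubes $Q$ with side $w$ and center $u_Q$. The part of the window over $Q$ is called a *column*.

*Step 1: heights.* The height of $(u,t)$ in the column over $Q$ is $t-\hat v_Q^T(u-u_Q)$. In case F, take $\hat v_Q=0$. In case D, consider the affine functions with slope in $[-2,2]^d$ that have at most $\sqrt\Lambda\,n_H$ pilot points of the column strictly above their graph. Let $\hat v_Q$ be the slope of one with the smallest value at $u_Q$, or zero if there is no minimizer.

*Step 2: pairs.* Ignore columns with fewer than $2M+2$ observations. In each other column, rank the observations by decreasing height. Let $s_1$ and $s_2$ be the heights at ranks $M+1$ and $2M+2$. Ranks $1,\dots,M$ form the upper group, and ranks $M+2,\dots,2M+1$ form the lower group. Match the two groups in the order of their original sample labels. Retain a pair if its upper member has height at most $s_2+\Lambda^2H$.

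*Step 3: coincidences.* Divide $Q$ into cubes $V$ of side $w/N$, and the height axis into intervals of length $H/N$. This divides the column into *cells* $A$. Write $\vartheta=|A||B|$ for the common volume of the sets $A\times B$, $B\in\mathcal B$.

Let $\mathbf e_{A,B}$ be orthonormal vectors. If the upper member of a retained pair $i$ lies in $A\times B$ and its lower member has environment in $B'$, put
$$\xi_i=\mathbf e_{A,B}-\mathbf e_{A,B'}.$$
Put $\xi_i=0$ for the other pairs. Define
$$T=\sum_{i<j}\langle\xi_i,\xi_j\rangle,\qquad S=\sum_{i<j}|\langle\xi_i,\xi_j\rangle|,\qquad R=\sum_i\Big(\sum_{j\ne i}|\langle\xi_i,\xi_j\rangle|\Big)^2 .$$
Let $\eta$ be $\Lambda$ times the largest distance between the two values of $W$ in a retained pair. The test rejects if
$$T>\eta^2S+\sqrt{R/\alpha}. \tag{3}$$

## 4 Statistical analysis of the tests

We first show that (3) controls the level in finite samples.

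**Proposition 1** *Under Assumption 4, if $\Lambda\ge L$, the test (3) rejects with probability at most $\alpha$ for every $n$, $\lambda$ and $\mathcal B$.*

Proof. Condition on the pilot sample, on all the $W_i$, and on the unordered pair of environments in each matched pair. Then $S$, $R$ and $\eta$ are fixed, and $\xi_i=\varepsilon_i\xi_i^0$ with fixed vectors $\xi_i^0$ and independent signs $\varepsilon_i$.

If the members of a pair are at distance $a$, the odds of its two orientations lie between $\exp(-2La)$ and $\exp(2La)$. For retained pairs we get $|E\varepsilon_i|\le\tanh(La)\le\eta$. The conditional mean of $T$ is therefore at most $\eta^2S$.

The Efron–Stein inequality states that a function $T$ of independent variables satisfies $\mathrm{Var}\,T\le\sum_iE(T-T_i)^2$ whenever $T_i$ does not involve the $i$-th variable. Deleting the terms that contain $\xi_i$ bounds the conditional variance by $R$. Chebyshev's inequality finishes the proof. ∎

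Next we treat large shifts. Put $a_n=\{(\log n)^3/n\}^{e_0}$.

**Lemma 1** *The probability of a hole tends to zero uniformly over separable $P\in\mathcal P$. For some $K\ge1$, it tends to one uniformly over $P\in\mathcal P$ with*
$$\sup_{u,z,z'}|g(u,z)-g(u,z')|\ge Ka_n .$$

Proof. For a class of Vapnik–Chervonenkis dimension $v$ and $n\ge\max(v,8/\epsilon)$, the sample misses some member of probability at least $\epsilon$ with probability at most $2(2n+1)^v2^{-n\epsilon/2}$ (Blumer et al., 1989). Products of slabs and boxes are intersections of $2(k+r)$ half-spaces, so they have finite dimension. Hence, with probability tending to one uniformly, every such product that lies in the support and has volume at least $(\log n)^2/n$ contains an observation. We work on this event.

Under separability $\hat\Psi$ lies in the common production set, so there is no hole.

Now suppose $|g(u_0,z_1)-g(u_0,z_0)|\ge Ka$, where $a=a_n$. Choose a cube $Q\ni u_0$ of side $a^{1/\gamma}$ in $[0,1]^d$. Choose boxes $B_i\ni z_i$ with sides $a^{1/\beta_j}$ for $j\in J$ and $1$ otherwise. On $Q\times B_i$, the function $g$ is within $Ca$ of an affine function $\ell_i(u)$, which we take constant in case F.

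The central half of $Q$ (the concentric cube of half the side) contains a cube $Q'$ of one eighth the side of $Q$ on which $\ell_1-\ell_0$ has constant sign and
$$|\ell_1-\ell_0|\ge\tfrac14\sup_Q|\ell_1-\ell_0| .$$
To find it, move from the center, in each coordinate, in the direction that increases the absolute value. After exchanging the indices if necessary, $\ell_1-\ell_0\ge(K-2C)a/4$ on $Q'$.

Consider the $2^d$ corner cubes of $Q$ with one quarter of its side. Over each, the product of $\{\ell_1-2Ca\le t\le\ell_1-Ca\}$ with $B_1$ lies in the support. Its volume is at least $ca^{1/e_0}=c(\log n)^3/n$, so it contains an observation. The convex hull of the $u$-coordinates of these observations covers the central half of $Q$. There the frontier of $\hat\Psi$ is at least $\ell_1-(2C+2)a$, by convexity in case D and by the Lipschitz property in case F. For large $K$, the set
$$\{u\in Q',\ \ell_0+2Ca\le t\le\ell_0+3Ca\}\times B_0$$
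is a hole. ∎

A small departure from separability may be spread over many scales. The next lemma selects a scale at which most conditional frontiers are locally close in level and, in case D, in slope. Let $\bar g(u)=\int g(u,z)\,dz$, and put
$$\Gamma=|g-\bar g|\ \text{ in case F},\qquad \Gamma=|g-\bar g|+|\nabla_u(g-\bar g)|^2\ \text{ in case D}.$$
With $\bar\Gamma(u)=\int\Gamma(u,z)\,dz$, define
$$E_\lambda=\{(u,z)\mid \lambda\le|g(u,z)-m(u)|<2\lambda,\ \ \Gamma(u,z)\le K_0\lambda,\ \ \bar\Gamma(u)\le K_0\lambda\}.$$

**Lemma 2** *The constant $K_0$ can be chosen so that the following holds for all $P\in\mathcal P$. If $0<\lambda_0\le\Delta/4$ and $\lambda_j=2^j\lambda_0$, then for some $j\ge0$*
$$\lambda_j|E_{\lambda_j}|\ge\frac{\Delta}{16(j+1)^2}.$$

Proof. We have $\iint|g-\bar g|\le2\Delta$. In case D, apply the Gagliardo–Nirenberg inequality on the cube (Nirenberg, 1959),
$$\|\nabla\varphi\|_2\le C\|\nabla^2\varphi\|_\infty^{1/2}\|\varphi\|_1^{1/2}+C\|\varphi\|_1,$$
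to $\varphi=g(\cdot,z)-\bar g$. In both cases we obtain $\iint\Gamma\le C\Delta$.

A point with $|g-m|\ge\lambda_0$ that belongs to no $E_{\lambda_j}$ satisfies $|g-m|\le2(\Gamma+\bar\Gamma)/K_0$. For large $K_0$, such points contribute at most $\Delta/2$ to $\iint|g-m|$. Hence
$$\Delta\le\lambda_0+\Delta/2+2\sum_j\lambda_j|E_{\lambda_j}| .$$
The sum is thus at least $\Delta/8$, and the claim follows from $\sum_j(j+1)^{-2}<2$. ∎

We now study (3) under an arbitrary $P\in\mathcal P$. Let $\mathcal F$ be generated by the pilot sample and, for each column, the heights $s_1,s_2$ and the sets of labels in the two groups.

Given $\mathcal F$, all group members are independent. An upper member has law $P$ conditioned on the part of its column above $s_1$. A lower member has law $P$ conditioned on the zone between $s_2$ and $s_1$. Let $\pi_Q$ and $\pi_Q'$ be the probabilities of these two regions, and let $q_B$ be the conditional probability that a lower member of this column has environment in $B$. Given $\mathcal F$, the $\xi_i$ are independent, and they are identically distributed within each column.

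**Lemma 3** *For $P\in\mathcal P$ we have $\eta^2\le C\Lambda^6H$ and*
$$ES\le C\Lambda^2n^2H\vartheta,\qquad E\,\mathrm{Var}(T\mid\mathcal F)\le ER\le C\Lambda^3n^2H\vartheta(1+n\vartheta).$$

Proof. The members of a retained pair are within distance $\Lambda^2H+2dw$, and $w\le\sqrt H$. This bounds $\eta$.

A column has retained pairs only if $s_1-s_2\le\Lambda^2H$, and then $q_B\le L\Lambda^2Hw^d|B|/\pi_Q'$. Each coordinate of $\xi_i$ therefore has conditional mean absolute value at most
$$\zeta_Q=\frac{L\vartheta}{\pi_Q}\Big(1+\frac{L\Lambda^2Hw^d}{\pi_Q'}\Big).$$
Put $\zeta_Q=0$ for ignored columns.

When the column is not ignored, the probability integral transform identifies $\pi_Q$ and $\pi_Q'$ with sums of $M+1$ uniform spacings. Each such sum has the Beta$(M+1,n-M)$ law, whose moment of order $-4$ is at most $C(n/M)^4$. Since $\Lambda nHw^d\le M$, the Cauchy–Schwarz inequality gives
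$$E\zeta_Q^2\le C(\Lambda n\vartheta/M)^2 .$$

For $i\ne j$ in the same column, $|\langle\xi_i,\xi_j\rangle|\le2$ and $E(|\langle\xi_i,\xi_j\rangle|\mid\xi_i,\mathcal F)\le2\zeta_Q$. Vectors from different columns are orthogonal. Thus
$$E(S\mid\mathcal F)\le\sum_QM^2\zeta_Q,\qquad E(R\mid\mathcal F)\le4\sum_Q(M^2\zeta_Q+M^3\zeta_Q^2).$$
Take expectations and use $Mw^{-d}\le C\Lambda nH$. Finally, $\mathrm{Var}(T\mid\mathcal F)\le E(R\mid\mathcal F)$ by the Efron–Stein inequality. ∎

Call $\mathcal B$ *fitted* to $(\lambda,\Lambda)$ if it has between $(\Lambda/\lambda)^{1/\beta_j}$ and twice that many intervals in each coordinate $j\in J$, and one interval in the other coordinates. Then $|B|\ge2^{-r}(\lambda/\Lambda)^\rho$, and $g(u,\cdot)$ varies by at most $L\lambda/\Lambda$ on each box.

**Lemma 4** *Let $P\in\mathcal P$, let $\Lambda$ exceed a sufficiently large constant, let $\Lambda^2H\le1$, and let $\mathcal B$ be fitted. With probability at least $1-C/\sqrt\Lambda$,*
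$$E(T\mid\mathcal F)\ge c\,n^2\vartheta\,\lambda|E_\lambda|/\Lambda .$$

Proof. Call $u$ *admissible* if $\bar\Gamma(u)\le K_0\lambda$. For such $u$, call $z$ *regular at $u$* if $\Gamma(u,z)\le4K_0\lambda$. The regular $z$ have measure at least $3/4$. Fix a cube $Q$ containing an admissible point.

*(a) Local geometry.* Let $\ell$ be the constant $\bar g(u_Q)$ in case F and the tangent plane of $\bar g$ at $u_Q$ in case D. Put $\ell^0=\ell(u_Q)$. The Lipschitz property in case F, and Taylor's formula in case D, give
$$\sup_Q|g(\cdot,z)-\ell|\le C\{\Gamma(u,z)+H\}\qquad\text{for all }u\in Q\text{ and all }z.$$
If $z$ is regular at a point of $Q$, then $g(\cdot,z)-\ell$ is bounded by $CH$ and is $CH/w$-Lipschitz on $Q$.

Let $Q'\subset Q$ be a cube of side at least $w/4$, and let $0\le s\le1/2$. Integrating over $z$ gives
$$P\{u\in Q',\,t>\ell(u)-s\}\ \begin{cases}\le C(s+H)w^d,\\ \ge c\,s\,w^d&\text{if }s\ge CH.\end{cases} \tag{4}$$

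*(b) The pilot slope.* In case D, (4) and the inequalities of Markov and Chebyshev show that two events hold together with probability at least $1-C/\sqrt\Lambda$. First, at most $\sqrt\Lambda n_H$ pilot points of the column lie above $\ell$. Second, over each corner cube of side $w/4$, more than $\sqrt\Lambda n_H$ pilot points lie above $\ell-C_0\sqrt\Lambda H$.

By the first event, the affine function chosen in Step 1 is at most $\ell^0$ at $u_Q$. On one corner cube it is then at most $\ell-|\hat v_Q-\nabla\ell|w/4$. The second event forces
$$|\hat v_Q-\nabla\ell|\le4C_0\sqrt\Lambda H/w. \tag{5}$$
In case F, (5) is trivial. Under (5), the height of each regular frontier is $C\sqrt\Lambda H/w$-Lipschitz on $Q$ and stays within $C_1\sqrt\Lambda H$ of $\ell^0$, where $C_1\ge1$.

*(c) The two groups.* Suppose (5) holds. By (4), the expected number of observations in the column above height $\ell^0-2C_1\sqrt\Lambda H$ is at most $C\sqrt\Lambda n_H$. For large $C_2$, the expected number above $\ell^0-C_2\Lambda H$ is at least $4M+4$. Hence, with probability at least $1-C/\sqrt\Lambda$, the column is not ignored and
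$$\ell^0-C_2\Lambda H\le s_2\le s_1\le\ell^0-2C_1\sqrt\Lambda H. \tag{6}$$
Call the column *good* if (5) and (6) hold.

In a good column, (4) gives $\pi_Q\le CM/n$. The whole lower zone is attainable for every environment in a box that contains a regular point. Consequently
$$q_B\le2L^2|B|\ \text{ for all }B,\qquad q_B\ge|B|/L^2\ \text{ if }B\text{ contains a regular point}. \tag{7}$$
Every cell with heights within $2C_1\sqrt\Lambda H$ of $\ell^0$ lies between $s_1$ and $s_2+\Lambda^2H$. For such a cell $A$, the $(A,B)$ coordinate of $\mu_Q=E(\xi_i\mid\mathcal F)$ is
$$\{P(A\times B)-P(A)q_B\}/\pi_Q,\qquad\text{where }P(A)=P(W\in A).$$

*(d) The contribution of one small cube.* Let $V$ be one of the small cubes in a good column, and suppose $|E_\lambda\cap\{u\in V\}|>0$. Choose $u\in V$ whose section $\{z\mid(u,z)\in E_\lambda\}$ has measure
$$\sigma\ge|E_\lambda\cap\{u\in V\}|/|V| .$$
Then $u$ is admissible, and all points of the section are regular at $u$.

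At least half of the section lies on one side of the median. Suppose this half has $g(u,z)\le m(u)-\lambda$; the other case is symmetric. The regular $z$ with $g(u,z)\ge m(u)$ have measure at least $1/4$.

Let $A$ be the cell containing $(u,m(u)-\lambda/2)$. Since $m(u)$ lies between two regular frontiers, (c) applies to $A$. If $B$ contains a regular point, the height of the frontier varies by at most $C\lambda/\sqrt\Lambda$ on $V\times B$. The cell has thickness at most $\lambda/\Lambda$.

For large $\Lambda$ there are therefore at least $\sigma/(4|B|)$ boxes with $P(A\times B)=0$, and at least $\sigma/(4|B|)$ boxes with $P(A\times B)\ge\vartheta/L$, all containing regular points. With $x=P(A)/|A|$, (7) yields
$$\sum_B\{P(A\times B)-P(A)q_B\}^2\ge\frac{\sigma\vartheta^2}{4|B|}\Big\{\frac{x^2}{L^4}+\Big(\frac1L-2L^2x\Big)_+^2\Big\}\ge\frac{c\,\sigma\vartheta^2}{|B|}.$$

*(e) Summation.* We have $\vartheta/(|B||V|)=H/N\ge\lambda/(2\Lambda)$. Summing over $V$ shows that a good column satisfies
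$$\binom M2\|\mu_Q\|^2\ge c\,n^2\vartheta\,\frac\lambda\Lambda\,|E_\lambda\cap\{u\in Q\}| .$$
Now $E(T\mid\mathcal F)=\binom M2\sum_Q\|\mu_Q\|^2$ is a sum of nonnegative terms. The expected volume of the part of $E_\lambda$ over columns that are not good is at most $C|E_\lambda|/\sqrt\Lambda$. By Markov's inequality, good columns carry half of $E_\lambda$ with the stated probability. ∎

**Proposition 2** *Under the conditions of Lemma 4, the test (3) rejects with probability at least $1-C/\sqrt\Lambda$ whenever*
$$\lambda|E_\lambda|\ge\Lambda^{C}\alpha^{-1/2}\big\{\nu(\lambda)+H^2+\sqrt{H/n}\big\}. \tag{8}$$

Proof. With probability at least $1-3/\Lambda$ we have $S\le\Lambda ES$, $R\le\Lambda ER$ and $\{T-E(T\mid\mathcal F)\}^2\le\Lambda ER$. On this event and that of Lemma 4, Lemma 3 shows that (3) holds if
$$\lambda|E_\lambda|\ge C\Lambda^{10}\alpha^{-1/2}\Big\{H^2+\sqrt{H/(n^2\vartheta)}+\sqrt{H/n}\Big\}.$$
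Finally, $\vartheta=(w/N)^d(H/N)|B|\ge c(\lambda/\Lambda)^{k+\rho}H^{d/\gamma-d}$, so that $H/(n^2\vartheta)\le C\Lambda^{k+\rho}\nu(\lambda)^2$. ∎

We now assemble the test. For each $j\ge0$ with $\lambda_j=2^j\delta_n\le1$, apply (3) at scale $\lambda_j$, with a fitted grid and level $\alpha/\{4(j+1)^2\}$. Let $\phi_n$ reject if one of these tests or the hole test rejects.

**Theorem 1** *In case F or D, let $\alpha\in(0,1)$. There are constants $\Lambda$ and $C^*$, depending also on $\alpha$, such that for all large $n$*
$$\sup_{P\in\mathcal P_0}P(\phi_n\text{ rejects})\le\alpha,\qquad \inf_{P\in\mathcal P,\ \Delta(P)\ge C^*\delta_n}P(\phi_n\text{ rejects})\ge1-\alpha .$$

Proof. Choose $\Lambda\ge L$ so large that Proposition 2 applies with failure probability at most $\alpha$. By Proposition 1 and Lemma 1, the level is at most $\alpha/2+o(1)$.

For the power, Lemma 1 allows us to assume $|g-m|\le Ka_n$ everywhere. Let $j$ be given by Lemma 2 with $\lambda_0=\delta_n$. Since $E_{\lambda_j}$ is nonempty, $\lambda_j\le Ka_n$. Thus $j\le C\log n$, $H\le Ka_n$, and $\Lambda^2H\le1$ for large $n$. By (2),
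$$H^2+\sqrt{H/n}\le n^{-c}\delta_n .$$
Also $\nu(\lambda_j)\le2^{-j/2}\delta_n$. So (8) holds for the $j$-th test if
$$\Delta\ge32\Lambda^C\alpha^{-1/2}(j+1)^3(2^{-j/2}+n^{-c})\,\delta_n .$$
The factor multiplying $\delta_n$ is bounded. ∎

The constant $L$, the set $J$ and the exponents $\beta_j$ need not be known. Take $\Lambda=\max(4,\log n)$. Apply (3) at every dyadic scale in $[1/n,1]$, with every grid whose numbers of intervals are powers of two not exceeding $n^2$. Divide the level $\alpha/2$ equally among these tests. Let $\tilde\phi_n$ reject if one of them or the hole test rejects.

**Theorem 2** *In case F or D, for every fixed $L$, $J$ and $(\beta_j)$, the conclusions of Theorem 1 hold for $\tilde\phi_n$ with $C^*\delta_n$ replaced by $(\log n)^C\delta_n$.*

Proof. For large $n$ we have $\Lambda\ge L$, which gives the level. There are at most $C(\log n)^{r+1}$ component tests. Since $e\rho<2$, a fitted grid is available at every dyadic scale in $[\delta_n,1]$. Repeat the preceding proof with a dyadic $\lambda_0\in[\delta_n,2\delta_n)$. The factor in front of the braces in (8) is now at most a power of $\log n$. ∎

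## 5 Lower bounds

**Theorem 3** *In case F or D, for every $\alpha\in(0,1)$ there is $c^*>0$, depending also on $\alpha$, such that for all large $n$ every test $\phi$ satisfies*
$$\sup_{P\in\mathcal P_0}P(\phi\text{ rejects})+\sup_{P\in\mathcal P,\ \Delta(P)\ge c^*\delta_n}P(\phi\text{ accepts})\ge1-\alpha .$$
*This remains true if $\mathcal P_0$ is restricted to uniform distributions.*

The proof places small dents in the frontier at random environments. When the dents are shallower than $n^{-\kappa}$, it also hides their position by randomizing the level and slope of the frontier. This is the source of the second regime.

Proof. Let $b=\epsilon\delta_n$, with $\epsilon\in(0,1)$ to be chosen. No constant below depends on $\epsilon$. Define $H$, $w$ and the columns as in Section 3.2, with $\lambda=b$.

*(a) The common frontier.* Put $g_*(u)=3/2-c_0(1+u^Tu)^{1/2}$. Let $\chi\ge0$ be smooth, supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. For $\tau=(\tau_0,\tau_1)\in[0,1]\times[0,1]^d$, define on $Q$
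$$g_\tau(u)=g_*(u)-c_1H\,\chi\Big(\frac{u-u_Q}w\Big)\Big\{d+\tau_0+\tau_1^T\frac{u-u_Q}w\Big\}\le g_*(u).$$
Here $c_1$ is a small positive constant if $b<n^{-\kappa}$, and $c_1=0$ otherwise.

*(b) The dents.* Divide the central half of $Q$ into cubes $V$ of side $v\asymp b^{1/\gamma}$. Divide $[0,1]^r$ into boxes $B$, using $\lceil b^{-1/\beta_j}\rceil$ intervals in coordinate $j\in J$ and one interval otherwise. Split each $B$ into halves $B^\pm$ along a coordinate in $J$. For $i=(V,B)$, put
$$b_i^\pm(u,z)=c_2\,b\,\varphi_V(u)\varphi_B^\pm(z).$$
The factors are rescaled copies of fixed smooth nonnegative bumps, supported in $V$ and in $B^\pm$. The functions $\varphi_B^\pm$ are translates of each other and depend only on the coordinates in $J$. Over all columns there are at most $Cb^{1-1/e_0}$ indices $i$.

Choose a function $\psi$ that equals $-1$ on $(0,1]$, is bounded by $1/2$ in absolute value on $(1,R_0]$, vanishes elsewhere, and satisfies
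$$\int s^j\psi(s)\,ds=0,\qquad j=0,\dots,d. \tag{9}$$
To construct it, set $\psi(s)=R_0^{-1}\Pi(s/R_0)$ on $(1,R_0]$, where $\Pi$ is the polynomial of degree at most $d$ with
$$\int_{1/R_0}^1x^j\Pi(x)\,dx=R_0^{-j}/(j+1),\qquad j=0,\dots,d .$$
The matrix of this system converges to an invertible Hilbert matrix as $R_0\to\infty$. So $\Pi$ stays bounded, and a large fixed $R_0$ works.

Define
$$G_{\tau,i}(u,t,z)=\psi\Big(\frac{g_\tau(u)-t}{b_i^+(u,z)}\Big)-\psi\Big(\frac{g_\tau(u)-t}{b_i^-(u,z)}\Big),$$
where a term with zero denominator is zero. Note that $\int G_{\tau,i}\,dz=0$ for all $(u,t)$.

*(c) The priors.* We use Poisson processes. Independently for each column, declare it inactive with probability $1/2$. An inactive column has intensity $2n\,1\{0\le t\le g_*\}$ under both hypotheses. In an active column, draw $\tau$ uniformly and draw independent fair signs $\omega_i$. The null and alternative intensities are
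$$2n\,1\{0\le t\le g_\tau\}\qquad\text{and}\qquad 2n\Big[1\{0\le t\le g_\tau\}+\sum_i\omega_iG_{\tau,i}\Big].$$
The alternative frontier is $g_\tau-\sum_ib_i^{\omega_i}$.

Choose $c_0$ small, and then $c_1,c_2$ much smaller. Extend the frontiers by $g_*$ outside $[0,1]^d$. They are $(1/k)$-Lipschitz in $u$, lie in $[1.4,1.5]$ on the cube, and satisfy Assumption 2. In case D the perturbations have Hessians of size $O(c_1+c_2)$, so concavity and Assumption 1D hold. The normalized intensities lie between $1/3$ and $2$ on their supports. Hence they define laws in $\mathcal P$. The null laws are uniform and belong to $\mathcal P_0$.

Dents occupy at most half of the environments, so $g_\tau$ is a median of the alternative frontier. With prior probability tending to one, at least a quarter of the columns are active, and then $\Delta\ge cb$.

Each process has mean size at least $2.8n$. With probability tending to one it therefore supplies $2n$ i.i.d. observations from its normalized intensity. It suffices to bound the distance between the two mixtures of Poisson laws.

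*(d) The chi-square distance.* In one column, let $\mathbb P_0$ be the inactive law, and let $\mathbb P_1,\mathbb P_2$ be the active null and alternative mixtures. The chi-square divergence of $(\mathbb P_0+\mathbb P_2)/2$ from $(\mathbb P_0+\mathbb P_1)/2$ is at most
$$X_Q=\int(d\mathbb P_2-d\mathbb P_1)^2/d\mathbb P_0 .$$
Under a Poisson intensity $f_0$, the product of the likelihood ratios of intensities $f$ and $f'$ has mean $\exp\int(f-f_0)(f'-f_0)/f_0$. Terms linear in $G_{\tau,i}$ vanish on integration over $z$. Hence, for independent $\tau,\tau'$,
$$X_Q=E\Big[\exp\Big\{2n\int_Q\big(g_*-\max(g_\tau,g_{\tau'})\big)\Big\}\Big(\prod_i\cosh y_i-1\Big)\Big],\qquad y_i=2n\int G_{\tau,i}G_{\tau',i}.$$
The exponential factor is bounded, because either $c_1=0$ or $nHw^d\le1$.

We have $|y_i|\le Cnb^{1/e_0}$. Within one column this gives $\sum_iy_i^2\le Cw^dn^2b^{1+1/e_0}$. If $H=b$, this is at most $Cb^2/\nu(b)^2\le C$. Otherwise it is at most $Cn^2H^{2/\kappa}=C$. Therefore
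$$X_Q\le C\sum_iEy_i^2. \tag{10}$$

*(e) Cancellation.* Suppose $b<n^{-\kappa}$. On the central half of $Q$, the difference $\ell=g_{\tau'}-g_\tau$ is affine. Put
$$\Theta=|\nabla\ell|\,v/b\asymp|\tau_1-\tau_1'|\,(H/b)^{1-1/\gamma},\qquad \psi^*(x)=\int\psi(s)\psi(s+x)\,ds .$$
The function $\psi^*$ is even, bounded and supported in $[-R_0,R_0]$. By (9), its moments up to order $d$ vanish. Integration over $t$ gives
$$y_i=4n\iint b_i^+\,\psi^*(\ell/b_i^+)\,du\,dz .$$
With $u_V$ the center of $V$, we claim that
$$|y_i|\le Cnb^{1/e_0}(1+\Theta)^{-d-2}\,1\{|\ell(u_V)|\le C(1+\Theta)b\}. \tag{11}$$

The indicator comes from the support of $\psi^*$, and the bound is immediate for bounded $\Theta$. For large $\Theta$, fix all variables except the coordinate of $u$ in which $\ell$ is steepest, and rescale that coordinate by $v$. The line integral is $bvI$, where
$$I=\int\varphi(s)\,\psi^*\big(\Theta(s-s_0)/\varphi(s)\big)\,ds$$
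and $\varphi\ge0$ is smooth, with derivatives bounded uniformly in the fixed variables.

For $|x|\le R_0/\Theta$, the equation $s=s_0+x\varphi(s)$ has a unique solution $Y(x)$. By the implicit function theorem, $Y$ is smooth and each of its derivatives is uniformly bounded. If $\varphi(s_0)=0$, then $Y\equiv s_0$ and $I=0$. Otherwise $Y$ is increasing, and the substitution $s=Y(x/\Theta)$ gives
$$I=\Theta^{-1}\int\psi^*(x)\,\Phi(x/\Theta)\,dx,\qquad\Phi=\varphi(Y)Y' .$$
Expanding $\Phi$ to order $d$ shows that $|I|\le C\Theta^{-d-2}$. This proves (11).

Given $\tau_1,\tau_1'$, the event in (11) has probability at most $C(1+\Theta)b/H$. Also $E(1+\Theta)^{-d-1}\le C(b/H)^{d-d/\gamma}$. Thus
$$Ey_i^2\le Cn^2b^{2/e_0}(b/H)^{k-d/\gamma}.$$
This bound also holds when $b\ge n^{-\kappa}$, since then $H=b$.

*(f) Conclusion.* By (10), (1) and the monotonicity of $\nu$,
$$\sum_QX_Q\le Cn^2b^{1+1/e_0}(b/H)^{k-d/\gamma}=C\,b^2/\nu(b)^2\le C\epsilon^2 .$$
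The columns are independent, so the full chi-square divergence is at most $\exp(C\epsilon^2)-1$. For small $\epsilon$, the total variation distance is at most $\alpha/2$. Together with (c), this proves the theorem with $c^*=c\epsilon$. ∎

The last result shows that the polynomial gain over the conditional estimators needs some regularity under the null hypothesis.

**Theorem 4** *In case F or D, let the null class consist of all separable members of $\mathcal P$, without Assumption 4. Both maximal error probabilities of the hole test tend to zero when the alternative is $\Delta\ge Ka_n$. For every $\epsilon>0$, when the alternative is $\Delta\ge n^{-e_0-\epsilon}$, the smallest possible sum of the two maximal error probabilities tends to one.*

Proof. The first assertion follows from Lemma 1.

For the second, fix an integer $l$ and distinct points $x_0,\dots,x_l\in[1/2,2]$. Lagrange interpolation gives a signed measure on $\{0,x_0,\dots,x_l\}$ that has mass one at zero and annihilates all polynomials of degree at most $l$. Its normalized negative and positive parts are probability laws $F_0$ and $F_1$ with the same first $l$ moments. Only $F_1$ has an atom at zero.

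Take $b=n^{-e_0-\epsilon/2}$, and use the dents above with $c_1=0$ in every column. Start from the intensity $2n\,1\{0\le t\le g_*\}$. On each region $\{g_*-b_i^+<t\le g_*\}$, multiply it by an independent draw from $F_0$ under the null hypothesis and from $F_1$ under the alternative. The normalized laws belong to $\mathcal P$, and the null laws are separable. Under the alternative prior, $\Delta\ge c_lb\ge n^{-e_0-\epsilon}$ with probability tending to one, where $c_l>0$ depends on $l$.

The counts in these regions are sufficient. Before multiplication each has mean $\mu\le Cnb^{1/e_0}=Cn^{-\epsilon/(2e_0)}$. Expand the mixed Poisson probabilities in powers of $\mu$. The terms up to order $l$ agree, so the total variation distance for one region is at most $\sum_{j>l}(4\mu)^j/j!\le C\mu^{l+1}$. The number of regions is bounded by a power of $n$ that does not depend on $l$. For large $l$ the total distance tends to zero. We pass to fixed sample size as in Theorem 3. ∎

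## 6 Concluding remarks

Theorems 1 and 3 give the minimax rate for testing separability, with no logarithmic gap, for both kinds of technology. They show that a shift of the frontier can be detected well below the accuracy of the conditional FDH and DEA estimators. Theorem 2 removes the choice of bandwidth at a logarithmic cost. It also shows that environmental variables which do not shift the frontier leave the exponent unchanged.

Three limits should be noted. First, optimality refers to alternatives whose densities are only bounded above and below, and the alternatives in Theorem 3 have discontinuous densities. If the density is assumed smooth under the alternative too, our upper bounds still apply, but we do not claim that they are sharp. Second, the results concern a window crossed by the frontier and the distance $\Delta$. Third, the critical value in (3) is conservative and the constants have not been optimized. We have not studied sharper calibration or power in samples of practical size.
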